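# A Short Proof of the Almost Sure Convergence Rate of Subspace Estimators in Approximate Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an approximate dynamic factor model (aDFM) a few static factors, driven by possibly even fewer shocks, account for the comovement of many time series. Their dynamics can be estimated by applying canonical variate analysis (CVA) to the leading principal components. The main theorem of a draft by D. Bauer states that for stationary data the estimated system matrices have error $O(\sqrt{\log\log T/T})$ almost surely.

We give a short proof. One commutator identity replaces the structural analysis of the singular covariance matrix of the past. One elementary lemma replaces the perturbation theory of invariant subspaces, both for the factors and for the state.

We also correct the role of the normalization. The rate holds in the factor basis used in the draft's proof. If instead a block of the estimated loadings is set to the identity, an explicit bias term appears, and an example shows that it cannot be dropped.

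*Keywords:* approximate dynamic factor models, canonical variate analysis, singular processes, almost sure convergence

## 1. Introduction

Large macro-economic panels $y_t^N\in\mathbb R^N$, $t=1,\dots,T$, are commonly described by the model

$$y_t^N=\Lambda_NF_t+\xi_t^N,\qquad F_t=Cx_t+Du_t,\qquad x_{t+1}=Ax_t+Bu_t. \tag{1}$$

Here $F_t\in\mathbb R^r$ contains the static factors, $x_t\in\mathbb R^n$ is the state, $u_t\in\mathbb R^q$ with $q\le r$ contains the shocks, and $\xi_t^N$ is idiosyncratic. For $q<r$ the factor process is singular and its autoregressive coefficients are not unique (Anderson and Deistler, 2008). The projections onto its past are unique nevertheless, as stressed by Forni and Lippi (2023).

CVA (Larimore, 1983) is built on these projections. Its asymptotic theory for non-singular processes goes back to Deistler, Peternell and Scherrer (1995) and Bauer, Deistler and Scherrer (1999). Kapetanios and Marcellino (2009) use subspace methods for large factor models. Bauer (n.d.), called *the draft* below, treats singular factors estimated by principal components. Its main result, Theorem 3 there, builds on its Theorems 1 and 2 and gives the almost sure rate $Q_T=\sqrt{\log\log T/T}$. We know of no other proof of it.

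The difficulty is that the covariance matrix $\Gamma_p$ of $p$ lags of the factors is singular and grows with $T$, while the rate leaves no room for any power of $p$. The draft constructs a basis of the kernel of $\Gamma_p$ with bounded row sums, block diagonalizes $\Gamma_p$, and adapts the proof of Theorem 6.6.11 of Hannan and Deistler (1988). Three lemmas on autoregressive approximations follow. Perturbation results of Chatelin (1993) are then applied to the factor space and to the state space.

Our proof needs none of these steps. It rests on three observations.

- Commuting $\Gamma_p$ with $\operatorname{diag}(1,2,3,\dots)$ bounds the row sums of its pseudo-inverse, without any description of the kernel.
- The normal equations give the regression coefficients the sharp rate on the range of $\Gamma_p$. On the kernel a crude bound suffices.
- Principal components need not be compared with population eigenvectors. It is enough that they provide a bounded left inverse of the loadings, or of the observability matrix.

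The commutator device comes from the theory of matrices with off-diagonal decay (Jaffard, 1990; Gröchenig and Klotz, 2010). We combine it with the formula for the derivative of a pseudo-inverse (Golub and Pereyra, 1973). The regularization is handled by an elementary case of the argument of Davis and Kahan (1970). Separating the algebra of a subspace method from its statistics is also an established idea; see Benveniste and Mevel (2007).

The draft has a further result for integrated factors (its Theorem 5), with different assumptions and weights. We do not address it.

Section 2 lists the assumptions and Section 3 recalls what is needed about state space systems. Section 4 describes the algorithm and states the theorems. Section 5 discusses the normalization and Section 6 concludes. The theorems are proved in the appendices.

## 2. Model set

For a matrix $X$ we write $\|X\|$ for the spectral norm, $\|X\|_\infty$ for the largest absolute row sum, $|X|$ for the largest absolute entry and $X^\dagger$ for the Moore–Penrose inverse. Thus

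$$|XYZ'|\le\|X\|_\infty\,|Y|\,\|Z\|_\infty. \tag{2}$$

Order symbols for matrices refer to the spectral norm. They hold almost surely as $T\to\infty$, with constants that may depend on the realization. Put $\gamma_k=\mathbb EF_tF_{t-k}'$ and $\langle a_t,b_{t-k}\rangle=T^{-1}\sum_{t=k+1}^Ta_tb_{t-k}'$. Throughout, $H_T=O((\log T)^a)$ for some $a<\infty$.

**Assumption 1 (Factors).** *The process $F_t$ is the stationary solution of (1), where:*

*(I) The system $(A,B,C,D)$ is minimal and $A$ is stable. The heading $q\times q$ block of $D$ is lower triangular with positive diagonal. The system is in an overlapping echelon form, so that $n$ selected rows of its observability matrix form $I_n$.*

*(II) For some left inverse $D^\ell$ of $D$, the matrix $\underline A=A-BD^\ell C$ is nilpotent or satisfies $\|\underline A^j\|=O(\rho^j)$ with $0<\rho<1$.*

*(III) The process $u_t$ is a stationary ergodic martingale difference sequence with conditional variance $I_q$ and finite fourth moments.*

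**Assumption 2 (Loadings and idiosyncratic part).**

*(I) We have $\gamma_0>0$ and $\Lambda_N'\Lambda_N/N\to M_\circ>0$. Moreover $\tilde I'\Lambda_N=I_r$, where $\tilde I'$ selects $r$ fixed rows.*

*(II) The process $\xi_t^N$ is wide sense stationary, has mean zero and is independent of $(F_t)$. Its variance $\Sigma_N$ satisfies $\sup_N\|\Sigma_N\|<\infty$.*

*(III) If $a_t$ and $b_t$ each stand for $F_t$ or $\xi_t^N$, then along the sequence $N=N(T)$*
$$\max_{0\le k\le H_T}|\langle a_t,b_{t-k}\rangle-\mathbb Ea_tb_{t-k}'|=O(Q_T).$$

These conditions are contained in Assumptions 1–3 of the draft together with the pervasiveness conditions $\gamma_0>0$ and $M_\circ>0$, which it uses in its Section 4 and Appendix B.2.

## 3. State space representations and the finite past

For integers $f,p$ let

$$F_t^+=(F_t',\dots,F_{t+f-1}')',\qquad F_t^-=(F_{t-1}',\dots,F_{t-p}')',$$

and put $\Gamma_p=\mathbb EF_t^-(F_t^-)'$ and $\mathcal H=\mathbb EF_t^+(F_t^-)'$. We fix $f$ at least equal to the observability index, so that $\mathcal O=(C',\dots,(CA^{f-1})')'$ has full column rank. Minimality gives $P=\mathbb Ex_tx_t'>0$. Stability implies that $\gamma_k$ decays geometrically.

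Solving (1) for the shocks yields

$$u_t=D^\ell(F_t-Cx_t),\qquad x_{t+1}=\underline Ax_t+BD^\ell F_t. \tag{3}$$

Hence $x_t-\underline A^px_{t-p}$ is a linear function of $F_t^-$. The best linear approximation $x_t(p)$ of $x_t$ by $F_t^-$ therefore satisfies

$$(\mathbb E\|x_t-x_t(p)\|^2)^{1/2}=O(\|\underline A^p\|). \tag{4}$$

The difference $F_t^+-\mathcal Ox_t$ is linear in $u_t,\dots,u_{t+f-1}$ and thus uncorrelated with $F_t^-$. Consequently

$$\beta F_t^-=\mathcal Ox_t(p),\qquad\text{where }\beta:=\mathcal H\Gamma_p^\dagger. \tag{5}$$

## 4. Canonical variate analysis

Let $g_1,\dots,g_T\in\mathbb R^r$ be the input of the algorithm, which may change with $T$. Stack it into $g_t^+$ and $g_t^-$ as above. Let $\hat\Gamma$, $\hat{\mathcal H}$ and $\hat\Gamma^+$ be the sums of $g_t^-(g_t^-)'$, $g_t^+(g_t^-)'$ and $g_t^+(g_t^+)'$ over $t=p+1,\dots,T-f+1$, divided by $T$. Let $\tilde\Gamma$ be obtained from $\hat\Gamma$ by raising every eigenvalue below $\epsilon$ to $\epsilon$.

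Given a weight $W$, the algorithm of the draft is the following.

1. Compute $\hat\beta=\hat{\mathcal H}\tilde\Gamma^{-1}$. Let $\hat U_n$ contain orthonormal eigenvectors for the $n$ largest eigenvalues of $W\hat\beta\tilde\Gamma\hat\beta'W'$. Set $\hat x_t=\hat U_n'W\hat\beta g_t^-$.
2. Regress $g_t$ on $\hat x_t$, $t=p+1,\dots,T$. This gives $\hat C$ and the residual variance $\hat\Omega$.
3. Factor the best rank $q$ approximation of $\hat\Omega$ in Frobenius norm as $\hat D\hat D'$, with $\hat D$ positive lower triangular. Set $\hat u_t=\hat D^\dagger(g_t-\hat C\hat x_t)$.
4. Regress $\hat x_{t+1}$ on $\hat x_t$ and $\hat u_t$, $t=p+1,\dots,T$. This gives $\hat A$ and $\hat B$.
5. Transform the result to the echelon form of Assumption 1.

Because of step 5, a non-singular transformation of $\hat x_t$ does not affect the output. Denote the error by

$$\mathrm{err}_T=\max\{\|\hat A-A\|,\|\hat B-B\|,\|\hat C-C\|,\|\hat D-D\|\}.$$

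Let $\lambda_p$ be the smallest non-zero eigenvalue of $\Gamma_p$. All results below hold for both of the following variants:

- **(R)** $q\le r$, $W=I$, and $\epsilon$ is fixed with $0<\epsilon<\liminf_T\lambda_{p(T)}$.
- **(S)** $q=r$, $\tilde\Gamma=\hat\Gamma$, and $W=I$ or $W=(\hat\Gamma^+)^{-1/2}$.

The first theorem is deterministic: CVA is as accurate as the sample covariances of its input. Let $\mathcal E$ be the set of the first $p+f$ and the last $p+f$ time points.

**Theorem 1.** *Let Assumption 1 hold. Let $p=p(T)$ and $\tau_T\ge Q_T$ satisfy $p^2\tau_T\to0$ and $\|\underline A^p\|=O(\tau_T)$. If*

$$\max_{0\le k\le p+f}\|\langle g_t,g_{t-k}\rangle-\gamma_k\|+T^{-1}\sum_{t\in\mathcal E}\|g_t\|^2=O(\tau_T), \tag{6}$$

*then $\mathrm{err}_T=O(\tau_T)$.*

Next let $\hat U_r$ contain orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat\Sigma=\langle y_t^N,y_t^N\rangle/N$. Every basis $\hat\Lambda_N$ of their span defines principal components $\hat F_t=\hat\Lambda_N^\dagger y_t^N$. If $\hat U_r'\Lambda_N$ is non-singular, then

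$$\hat F_t=G_T\check F_t,\qquad \check F_t:=(\hat U_r'\Lambda_N)^{-1}\hat U_r'y_t^N,\qquad G_T:=\hat\Lambda_N^\dagger\Lambda_N. \tag{7}$$

Thus $\check F_t$ expresses the principal components in the basis of $F_t$, and $G_T$ records the normalization.

**Theorem 2.** *Let Assumption 2 hold and $T/N^2\to0$.*

*(I) The matrix $\hat U_r'\Lambda_N$ is non-singular for large $T$, and*
$$\max_{0\le k\le H_T}\|\langle\check F_t,\check F_{t-k}\rangle-\langle F_t,F_{t-k}\rangle\|+T^{-1}\sum_{t=1}^T\|\check F_t-F_t\|^2=O(Q_T).$$

*(II) Under the normalization $\tilde I'\hat\Lambda_N=I_r$,*
$$G_T=I_r+\kappa_N+O(Q_T),\qquad \kappa_N:=\tilde I'\Sigma_N\Lambda_N(\Lambda_N'\Lambda_N)^{-1}\gamma_0^{-1}=O(N^{-1/2}).$$

Together these give the main result.

**Theorem 3.** *Let Assumption 1 hold and $p+f\le H_T$. Suppose that $p\ge-\log T/(2\log\rho)$ or, in the nilpotent case, that $\underline A^p=0$.*

*(I) If CVA is applied to $F_t$, then $\mathrm{err}_T=O(Q_T)$.*

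*Now let also Assumption 2 hold, let $T/N^2\to0$, and apply CVA to $\hat F_t$.*

*(II) For every normalization with $G_T=I_r+O(Q_T)$, in particular for $\hat F_t=\check F_t$, we have $\mathrm{err}_T=O(Q_T)$.*

*(III) For the normalization $\tilde I'\hat\Lambda_N=I_r$ we have $\mathrm{err}_T=O(Q_T+\|\kappa_N\|)$.*

Part (I) is Theorem 1 of the draft. Parts (II) and (III) cover its Theorem 3, as explained in Section 5. The draft's extra factor $1+\delta$ in the lower bound on $p$ is not needed.

**Remark 1.** We have made explicit two conventions on which the draft's proof also relies. The covariance bounds must cover the lags used by the algorithm, which is the meaning of $p+f\le H_T$. Also, since $\epsilon$ is fixed while $p$ grows, the requirement $\epsilon<\lambda_p$ is understood uniformly in $p$.

**Remark 2.** Although the proofs do not need it, we check that an $\epsilon$ as in (R) always exists. Let $L_p$, $p\ge n$, be the linear map $(x_1,u_1,\dots,u_p)\mapsto(F_1,\dots,F_p)$. Its argument has variance $\operatorname{diag}(P,I)$. So it suffices to find, for each unit vector in its range, a preimage with norm bounded independently of $p$.

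Take any preimage, with initial state $x_1$. Let $\bar x_1$ be the initial state in $L_n^\dagger(F_1,\dots,F_n)$, which is bounded. By (3), a state $x$ admits zero output for $m$ periods if and only if $(I-DD^\ell)C\underline A^jx=0$ for $0\le j<m$. For $x=x_1-\bar x_1$ this holds with $m=n$, hence for all $m$ by the Cayley–Hamilton theorem. Subtracting this trajectory gives a preimage starting at $\bar x_1$. Its norm is bounded because the recursion (3) is stable.

## 5. Choice of the normalization

The draft uses two normalizations. Its proof aligns the estimated eigenvectors with the true ones and works with $G_T=I_r+O(Q_T)$; see its equations (B.12)–(B.14). Theorem 3(II) is this statement under the same assumptions.

Its equation (26) instead uses $\tilde I'\hat\Lambda_N=I_r$. Theorem 3(III) then gives the rate $Q_T$ whenever $\kappa_N=O(Q_T)$. This is the case if $T=O(N)$. It is also the case in the whole range $T/N^2\to0$ if the loadings and $\|\tilde I'\Sigma_N\|_\infty$ are bounded, as under the assumptions of Bai (2003), because then $\kappa_N=O(N^{-1})$. Without some such condition the rate $Q_T$ is false for this normalization.

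**Example.** Let $u_t,v_t$ be independent scalar standard Gaussian white noises, and let $\tilde I'$ select the first row. Set

$$F_t=u_t+\tfrac12u_{t-1},\qquad y_{i,t}=F_t+i^{-3/5}v_t,\qquad N=\lceil T^{2/3}\rceil.$$

Then $T/N^2\to0$ and $\|\Sigma_N\|\le\sum_{i\ge1}i^{-6/5}<\infty$. Every series is a combination of $F_t$ and $v_t$ with bounded coefficients. The covariance bounds therefore hold uniformly in $N$, by the result quoted in Appendix B.3, and all assumptions of the draft are met.

Here $D=1$, $\gamma_0=5/4$ and

$$\kappa_N=\tfrac45N^{-1}\sum_{i\le N}i^{-3/5}\sim2T^{-2/5}.$$

In variant (S), multiplying the input by a positive scalar multiplies $\hat D$ by that scalar. By (7), Theorem 2(II) and Theorem 3(II), we get $\hat D=G_T(1+O(Q_T))=1+\kappa_N+O(Q_T)$. Hence $T^{2/5}(\hat D-D)\to2$ almost surely.

## 6. Conclusions

For stationary factors, singular or not, CVA inherits the convergence rate of the sample covariances of its input. This follows from the normal equations and a bound on the row sums of $\Gamma_p^\dagger$. The argument is deterministic, so it applies to any factor estimator satisfying (6). Principal components satisfy (6) with rate $Q_T$, provided their basis is fixed with the same accuracy.

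## References

Anderson, B.D.O., Deistler, M. (2008). Properties of zero-free transfer function matrices. SICE Journal of Control, Measurement, and System Integration 1, 284–292.

Bai, J. (2003). Inferential theory for factor models of large dimensions. Econometrica 71, 135–171.

Bauer, D. (n.d.). Using subspace algorithms for the estimation of linear state space models in the context of approximate dynamic factor models. Draft, Bielefeld University.

Bauer, D., Deistler, M., Scherrer, W. (1999). Consistency and asymptotic normality of some subspace algorithms for systems without observed inputs. Automatica 35, 1243–1254.

Benveniste, A., Mevel, L. (2007). Nonstationary consistency of subspace methods. IEEE Transactions on Automatic Control 52, 974–984.

Chatelin, F. (1993). Eigenvalues of Matrices. Wiley.

Davis, C., Kahan, W.M. (1970). The rotation of eigenvectors by a perturbation. III. SIAM Journal on Numerical Analysis 7, 1–46.

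Deistler, M., Peternell, K., Scherrer, W. (1995). Consistency and relative efficiency of subspace methods. Automatica 31, 1865–1875.

Forni, M., Lippi, M. (2023). Estimating singular VARs by means of non-singular approximations. EIEF Working Paper.

Golub, G.H., Pereyra, V. (1973). The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. SIAM Journal on Numerical Analysis 10, 413–432.

Gröchenig, K., Klotz, A. (2010). Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices. Constructive Approximation 32, 429–466. arXiv:0904.0386.

Hannan, E.J., Deistler, M. (1988). The Statistical Theory of Linear Systems. Wiley.

Jaffard, S. (1990). Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. Annales de l'Institut Henri Poincaré, Analyse non linéaire 7, 461–476.

Kapetanios, G., Marcellino, M. (2009). A parametric estimation method for dynamic factor models of large dimensions. Journal of Time Series Analysis 30, 208–238.

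Larimore, W.E. (1983). System identification, reduced order filters and modeling via canonical variate analysis. Proceedings of the American Control Conference, 445–451.

## Appendix A. Preliminary Lemmas

We use Weyl's inequality: the ordered eigenvalues of symmetric matrices $X$ and $Y$ differ by at most $\|X-Y\|$.

**Lemma 1.** *Let $\Gamma$ be symmetric with all non-zero eigenvalues at least $\lambda>0$, and let $\mu=\max_i\sum_j|i-j|\,|\Gamma_{ij}|$. Then $\|\Gamma^\dagger\|_\infty\le1/\lambda+6\mu/\lambda^2$.*

*Proof.* Let $J=\operatorname{diag}(1,2,\dots)$ and $\partial X=JX-XJ$, so that $(\partial X)_{ij}=(i-j)X_{ij}$. The absolute row and column sums of $\partial\Gamma$ are at most $\mu$, hence $\|\partial\Gamma\|\le\mu$. With $\Pi=\Gamma\Gamma^\dagger$ we have

$$\partial(\Gamma^\dagger)=-\Gamma^\dagger(\partial\Gamma)\Gamma^\dagger+(\Gamma^\dagger)^2(\partial\Gamma)(I-\Pi)+(I-\Pi)(\partial\Gamma)(\Gamma^\dagger)^2.$$

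Indeed, the three terms equal $\Pi J\Gamma^\dagger-\Gamma^\dagger J\Pi$, $-\Gamma^\dagger J(I-\Pi)$ and $(I-\Pi)J\Gamma^\dagger$. Thus $\|\partial(\Gamma^\dagger)\|\le3\mu/\lambda^2$.

For any square matrix $X$, the Cauchy–Schwarz inequality gives

$$\sum_j|X_{ij}|\le|X_{ii}|+\Big(\sum_{k\ne0}k^{-2}\Big)^{1/2}\Big(\sum_j(i-j)^2X_{ij}^2\Big)^{1/2}\le\|X\|+2\|\partial X\|.$$

Take $X=\Gamma^\dagger$. ∎

**Lemma 2.** *Let $Z>0$ be a fixed $d\times d$ matrix. Let $L=L_T$ have $d$ columns and any number of rows, with $L'L$ and $(L'L)^{-1}$ bounded. Let $\hat M$ be symmetric with $\|\hat M-LZL'\|\to0$, and let $\hat U$ contain orthonormal eigenvectors for its $d$ largest eigenvalues. Then, for large $T$, these eigenvalues are bounded below by a positive constant, and*
$$V=(\hat U'L)^{-1}\hat U'$$
*exists and satisfies $VL=I_d$ and $V=O(1)$.*

*Proof.* By Weyl's inequality, $\hat U'\hat M\hat U\ge2cI_d$ eventually, for some $c>0$. Hence $(\hat U'L)Z(\hat U'L)'\ge cI_d$ eventually, so that $\|(\hat U'L)^{-1}\|^2\le\|Z\|/c$. ∎

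## Appendix B. Proof of the Theorems

### Appendix B.1. Proof of Theorem 1

Write $\tau=\tau_T$ and $\eta=p\tau$, so that $\eta\to0$ and $\eta^2=o(\tau)$. Write $\Gamma=\Gamma_p$ and $\Pi=\Gamma\Gamma^\dagger$, so that $\Pi F_t^-=F_t^-$ almost surely. Let $\Xi$ be the variance of the stacked vector $(F_{t+1}^-;F_t^-;F_t)$. Let $\hat\Xi$ be the sample second moment of $(g_{t+1}^-;g_t^-;g_t)$ over $t=p+1,\dots,T$. We use the divisor $T$; the divisor $T-p$ only contributes a factor $1+O(\tau)$.

Up to transposition, each $r\times r$ block of $\hat\Gamma$, $\hat{\mathcal H}$, $\hat\Gamma^+$ and $\hat\Xi$ is some $\langle g_t,g_{t-k}\rangle$, $k\le p+f$, with some terms omitted. The omitted terms have both time indices in $\mathcal E$. By (6), all entries of these matrices are therefore uniformly within $O(\tau)$ of their population values. In particular $\Delta:=\hat\Gamma-\Gamma$ satisfies $|\Delta|=O(\tau)$ and $\|\Delta\|=O(\eta)$.

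In variant (S), the transfer function is square and has the stable inverse (3). The spectral density of $F_t$ is then bounded below, and $\Gamma_p\ge cI$ for some $c>0$ and all $p$. Regularization with $\epsilon=c/2$ is thus eventually inactive, and $W$ and $W^{-1}$ are bounded. It therefore suffices to treat $\epsilon$ as in (R), with any $W$ such that $W$ and $W^{-1}$ are bounded.

Since $\gamma_k$ decays geometrically, $\|\mathcal H\|_\infty$, $\|\Xi\|_\infty$ and the quantity $\mu$ of Lemma 1 are bounded in $p$. Hence

$$\|\Gamma^\dagger\|_\infty=O(1),\qquad\|\beta\|_\infty=O(1). \tag{B.1}$$

Also $\|\beta\|=O(1)$, because $\beta$ has a fixed number of rows.

*Step 1: the normal equations.* Let $E$ be the orthogonal projector onto the eigenspaces of $\hat\Gamma$ with eigenvalues below $\epsilon$. Then $R:=\tilde\Gamma-\hat\Gamma$ satisfies $R=ERE$ and $\|R\|\le\epsilon$. By Weyl's inequality and the choice of $\epsilon$, these eigenvalues are $O(\eta)$. Thus $\Pi E=\Gamma^\dagger(\hat\Gamma-\Delta)E=O(\eta)$, and so

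$$\Pi R=O(\eta),\qquad\Pi R\Pi=O(\eta^2). \tag{B.2}$$

From $\hat\beta\tilde\Gamma=\hat{\mathcal H}$, $\beta\Gamma=\mathcal H$ and $\beta=\beta\Pi$ we get

$$(\hat\beta-\beta)\tilde\Gamma=S-\beta\Pi R,\qquad S:=\hat{\mathcal H}-\mathcal H-\beta\Delta. \tag{B.3}$$

By (2) and (B.1), $|S|=O(\tau)$, and hence $S=O(\eta)$. As $\|\tilde\Gamma^{-1}\|\le1/\epsilon$, equation (B.3) yields the crude bounds

$$\hat\beta-\beta=O(\eta),\qquad\|\hat\beta\|_\infty\le\|\beta\|_\infty+O(\sqrt p\,\eta)=O(1). \tag{B.4}$$

Now multiply (B.3) from the right by $\Gamma^\dagger=\Pi\Gamma^\dagger$. By (B.2), $\tilde\Gamma\Gamma^\dagger=\Pi+(\Delta+R\Pi)\Gamma^\dagger=\Pi+O(\eta)$. Using (B.2) and (B.4) we obtain $(\hat\beta-\beta)\Pi=S\Gamma^\dagger+O(\eta^2)$. With (2) and (B.1) this gives the sharp bound

$$|(\hat\beta-\beta)\Pi|=O(\tau). \tag{B.5}$$

*Step 2: moments of the fitted values.* Put $\hat K=\operatorname{diag}(\hat\beta,\hat\beta,I_r)$ and $K=\operatorname{diag}(\beta,\beta,I_r)$. Since $\Xi=\operatorname{diag}(\Pi,\Pi,I_r)\Xi$, the bound (B.5) implies $|(\hat K-K)\Xi|=O(\tau)$. By (2), (B.1) and (B.4), each term on the right of

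$$\hat K\hat\Xi\hat K'-K\Xi K'=\hat K(\hat\Xi-\Xi)\hat K'+(\hat K-K)\Xi\hat K'+K\Xi(\hat K-K)'$$

has entries $O(\tau)$. These matrices have fixed size. Together with (4) and (5) this shows

$$\hat K\hat\Xi\hat K'=\operatorname{Var}(\mathcal Ox_{t+1};\mathcal Ox_t;F_t)+O(\tau). \tag{B.6}$$

*Step 3: the state.* By (B.4), (4) and (5),

$$\hat\beta\tilde\Gamma\hat\beta'=\hat{\mathcal H}\hat\beta'=\beta\Gamma\beta'+O(\eta)\to\mathcal OP\mathcal O'.$$

Apply Lemma 2 to $\hat M=W\hat\beta\tilde\Gamma\hat\beta'W'$ with $L=W\mathcal O$ and $Z=P$. After a change of the state basis we may take $\hat x_t=VW\hat\beta g_t^-$, where $VW=O(1)$ and $VW\mathcal O=I_n$. Multiply (B.6) by $\operatorname{diag}(VW,VW,I_r)$ from the left and by its transpose from the right. It follows that the sample second moment of $(\hat x_{t+1};\hat x_t;g_t)$ equals

$$\operatorname{Var}(x_{t+1};x_t;F_t)+O(\tau). \tag{B.7}$$

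*Step 4: the system matrices.* Since $P>0$, (B.7) gives $\hat C=C+O(\tau)$ and $\hat\Omega=DD'+O(\tau)$. The best rank $q$ approximation $\hat\Omega_q$ is at least as close to $\hat\Omega$ as $DD'$ is, so $\hat\Omega_q=DD'+O(\tau)$.

The heading $q\times q$ block of $DD'$ is positive definite, and the Cholesky factorization is smooth there. If $\hat D_1$ is the Cholesky factor of the heading block of $\hat\Omega_q$, then

$$\hat D=\hat\Omega_q[I_q,0]'(\hat D_1')^{-1}=D+O(\tau),\qquad\hat D^\dagger=D^\dagger+O(\tau).$$

As $u_t=D^\dagger(F_t-Cx_t)$, the sample second moment of $(\hat x_{t+1};\hat x_t;\hat u_t)$ equals $\operatorname{Var}(x_{t+1};x_t;u_t)+O(\tau)$. Since $\operatorname{Var}(x_t;u_t)=\operatorname{diag}(P,I_q)>0$, the last regression gives $[\hat A,\hat B]=[A,B]+O(\tau)$.

Finally, the transformation to echelon form is given by the $n$ selected rows of the estimated observability matrix. It equals $I_n+O(\tau)$ and hence preserves these bounds. ∎

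### Appendix B.2. Proof of Theorem 2

(I) Put $L=\Lambda_N/\sqrt N$ and $\zeta_t=\xi_t^N/\sqrt N$. An $m\times l$ matrix $X$ satisfies $\|X\|\le\sqrt{ml}\,|X|$. Assumption 2 and $N^{-1}=o(Q_T)$ therefore give, uniformly in $0\le k\le H_T$,

$$\langle\zeta_t,\zeta_t\rangle=\Sigma_N/N+O(Q_T)=O(Q_T),\quad\langle\zeta_t,F_{t-k}\rangle=O(Q_T),\quad\langle F_t,\zeta_{t-k}\rangle=O(Q_T). \tag{B.8}$$

Thus $\hat\Sigma=L\gamma_0L'+O(Q_T)$. By Lemma 2, $V=(\hat U_r'L)^{-1}\hat U_r'$ exists and is bounded, and $\check F_t=F_t+V\zeta_t$.

By (B.8), $T^{-1}\sum_t\|V\zeta_t\|^2=O(Q_T)$. By the Cauchy–Schwarz inequality this also bounds every sample autocovariance of $V\zeta_t$. The cross terms with $F_t$ are $O(Q_T)$ by (B.8). This proves (I).

(II) Here $\hat F_t=\tilde I'\hat U_r\hat U_r'y_t^N$. Since $(I-\hat U_r\hat U_r')\hat\Sigma\hat U_r=0$, we have $\langle\hat F_t,\check F_t\rangle=\langle\tilde I'y_t^N,\check F_t\rangle$. Hence, by Assumption 2 and (B.8),

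$$G_T\langle\check F_t,\check F_t\rangle=\langle F_t+\tilde I'\xi_t^N,F_t+V\zeta_t\rangle=\gamma_0+N^{-1/2}\tilde I'\Sigma_NV'+O(Q_T). \tag{B.9}$$

We have $(I-LL^\dagger)\hat\Sigma=O(Q_T)$, and the $r$ leading eigenvalues of $\hat\Sigma$ are bounded away from zero. Thus $(I-LL^\dagger)\hat U_r=O(Q_T)$, and

$$V=L^\dagger+V(I-LL^\dagger)=\sqrt N(\Lambda_N'\Lambda_N)^{-1}\Lambda_N'+O(Q_T).$$

Inserting this and $\langle\check F_t,\check F_t\rangle=\gamma_0+O(Q_T)$ into (B.9) gives the expansion of $G_T$. Finally $\kappa_N=O(N^{-1/2})$, because $\|\Sigma_N\|=O(1)$ and $\|\Lambda_N^\dagger\|=O(N^{-1/2})$. ∎

### Appendix B.3. Proof of Theorem 3

We first need

$$\max_{0\le k\le H_T}\|\langle F_t,F_{t-k}\rangle-\gamma_k\|=O(Q_T). \tag{B.10}$$

In parts (II) and (III) this is contained in Assumption 2. For part (I) we use, as the draft does, Theorem 5.3.2 of Hannan and Deistler (1988):

> For a stable and strictly minimum-phase vector ARMA process whose innovations are stationary ergodic martingale differences with constant non-singular conditional variance and finite fourth moments, the sample autocovariances have error $O(Q_T)$ almost surely, uniformly in lags up to $(\log T)^a$, for every $a<\infty$.

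This gives (B.10) if $q=r$. If $q<r$, let the columns of $D_\perp$ be a basis of $\ker D^\ell$, and let $v_t\in\mathbb R^{r-q}$ be standard Gaussian white noise independent of $(u_t)$. The processes $F_t\pm D_\perp v_t$ have square transfer functions whose inverses have the stable state matrix $\underline A$, so the quoted theorem applies to both. The average of their sample autocovariances is $\langle F_t,F_{t-k}\rangle+D_\perp\langle v_t,v_{t-k}\rangle D_\perp'$. Applying the theorem also to $v_t$ proves (B.10).

The case $k=0$ of (B.10) gives $\sum_{t\le s}\|F_t\|^2=s\operatorname{tr}\gamma_0+O(TQ_T)$ uniformly in $s\le T$. Taking differences,

$$T^{-1}\sum_{t\in\mathcal E}\|F_t\|^2=O(p/T+Q_T)=O(Q_T).$$

So $F_t$ satisfies (6) with $\tau_T=Q_T$. Under the assumptions of parts (II) and (III), so does $\check F_t$, by Theorem 2(I). Then $\hat F_t=G_T\check F_t$ satisfies (6) with $\tau_T=Q_T$ in part (II). By Theorem 2(II), it does so with $\tau_T=Q_T+\|\kappa_N\|$ in part (III).

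In every case $\tau_T=O(T^{-1/4})$, so that $p^2\tau_T\to0$. The lower bound on $p$ gives $\|\underline A^p\|=O(T^{-1/2})$. Theorem 1 now yields all three assertions. ∎
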